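# Optimal Imitation Learning in Discounted Linear MDPs without Interaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many demonstrations and how many environment interactions are needed to match an arbitrary stochastic expert on all bounded linear costs of a discounted linear MDP. Let $d$ be the dimension, $H=(1-\gamma)^{-1}$ the effective horizon, and $\Delta\le 2H$ the unknown suboptimality of the expert. Then $\widetilde\Theta(dH(\Delta+\epsilon)/\epsilon^2)$ demonstrations are necessary and sufficient for accuracy $\epsilon$, and no interaction is needed. The upper bound holds with high probability for an efficient offline algorithm. The lower bound holds even if the transitions are known. The algorithm replaces feature matching by a one-sided condition on second moments. Its analysis rests on a de Finetti reduction for low-rank processes: after shuffling, the steps of a trajectory can be treated as independent samples, with no mixing assumption. We also cover unknown features and, at the price of a factor $d$, history-dependent experts in MDPs where only the action values are linear.

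## 1 Introduction

An imitation learner observes trajectories of an expert $\pi_E$ and must perform as well as $\pi_E$ under a cost that it never sees. Behavioural cloning needs no access to the environment, but it needs a small policy class containing $\pi_E$. A second family of methods leaves the expert unrestricted and assumes that the environment has structure, typically that of a linear MDP [1].

In this second family, the best demonstration counts have so far required exploration. PPIL [2] uses $\widetilde O(dH^2/\epsilon^2)$ demonstrations and interacts with the MDP under an excitation assumption. ILARL, by Viano, Skoulakis and Cevher [3], removes that assumption and uses $\widetilde O(d^3H^8/\epsilon^4)$ interactions. Its authors ask whether both counts can be reduced for general stochastic experts. Moulin, Neu and Viano brought the interactions down to order $\epsilon^{-2}$ [4]. They also gave an offline method, SPOIL [5], which needs $\widetilde O(dH^4/\epsilon^2)$ demonstrations.

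These results suggest that exploration buys two powers of the horizon. We show that, in the minimax sense, it buys at most logarithmic factors.

**Our contribution.** We give an offline algorithm that **attains the minimax rate of a learner who knows the transitions** (Theorems 1 and 2). The rate is tight up to logarithms in the dimension, the horizon, the accuracy and the quality of the expert, at every sample size. It is $dH^2/\epsilon^2$ for an arbitrary expert and $dH/\epsilon$ for an $\epsilon$-optimal one, which may be stochastic. The output is a single stationary policy.

The main tool is **a reduction from low-rank dependent data to independent data** (Theorem 3). It applies to any learner that shuffles its input.

Finally, we **keep the optimal horizon dependence beyond known linear dynamics** (Theorems 4 and 5).

**Related Works.** Table 1 compares the bounds.

| Method | Setting | Expert trajectories | MDP interactions |
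|---|---|---|---|
| Log-loss cloning [6] | $\pi_E$ in a known class $\Pi$ | $H^2\log\lvert\Pi\rvert/\epsilon^2$ | 0 |
| PPIL [2] | Linear MDP, excitation $\beta$ | $dH^2/\epsilon^2$ | $d^2H^9/(\beta^6\epsilon^5)$ |
| ILARL [3] | Linear MDP | $dH^2/\epsilon^2$ | $d^3H^8/\epsilon^4$ |
| Moulin et al. [4] | Linear MDP, cost weights of norm at most $W$ | $W^2H^2/\epsilon^2$ | $d^3H^{4.5}/\epsilon^2$ |
| SPOIL [5] | Linear action values | $dH^4/\epsilon^2$ | 0 |
| **Theorem 1** | Linear MDP | $dH(\Delta+\epsilon)/\epsilon^2$ | **0** |
| **Theorem 2** (lower bound) | Linear MDP | $dH(\Delta+\epsilon)/\epsilon^2$ | unlimited |
| **Theorem 5** | Linear action values | $d^2H(\Delta+\epsilon)/\epsilon^2$ | **0** |

*Table 1. Logarithms are omitted. Our lower bound uses the standard normalization $W=\sqrt d$ of [1]. For smaller $W$, the interactive method of [4] can need fewer demonstrations. That method also works when only the expert's features are observed.*

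Foster, Block and Misra [6] showed that cloning has the right horizon dependence when the expert lies in a known class of stationary policies. Our result is the counterpart with no such class. Viano et al. [7] study a weaker value-based assumption under which queries to the expert help. Knowing the transitions also helps in finite horizon problems whose dynamics change at every stage [8].

Testing a policy against all linear critics on the expert's states comes from SPOIL and the moment matching literature [9]. Our update combines a halfspace condition in the style of Blackwell [10] with the determinant potential of the second-order perceptron [11]. For one-step problems, bounds that adapt to the expert's suboptimality appear in [12].

Theorem 3 has the form of the post-selection bound of [13], and its binomial factor is the one from universal portfolios [14]. Shuffled independent samples are studied in [15]. We know of no earlier version for adaptively chosen distributions of low rank.

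## 2 Background and Notation

An MDP has a countable state space $\mathcal S$, a finite action set $\mathcal A$, a kernel $P$, an initial distribution $\nu_0$ and a discount $\gamma\in[0,1)$. Let $\mathcal X=\mathcal S\times\mathcal A$ and $H=(1-\gamma)^{-1}$. For functions $v$ on $\mathcal S$ and $f$ on $\mathcal X$, write
$$Pv(x)=\sum_{s'}P(s'|x)v(s'),\qquad \pi f(s)=\sum_a\pi(a|s)f(s,a).$$
A function of the state is also regarded as a function on $\mathcal X$.

**Value functions.** For a cost $c:\mathcal X\to[-1,1]$, let $V^\pi(s;c)$ and $Q^\pi(x;c)$ be the expected discounted total costs. Let $V^\pi(c)=\mathbb E_{s\sim\nu_0}V^\pi(s;c)$ and
$$\operatorname{gap}(\pi;c)=V^\pi(c)-\min_{\pi'}V^{\pi'}(c)\in[0,2H].$$

**Imitation learning.** The expert is any stationary stochastic policy. As in [3], the learner receives $N$ independent expert trajectories, each of which ends with probability $1-\gamma$ after every step.

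Concatenating trajectories gives a Markov chain $x_0,x_1,\dots$ with $x_t=(s_t,a_t)$ and kernel
$$p(s',a'|x)=\bar P(s'|x)\,\pi_E(a'|s'),\qquad \bar P(\cdot|x)=\gamma P(\cdot|x)+(1-\gamma)\nu_0 .$$
We use only $x_1,\dots,x_n$, where $n=\lfloor NH/2\rfloor$. The number of restarts in $n$ steps is binomial with mean at most $N/2$. Hence these pairs belong to the first $N$ trajectories with probability at least $1-e^{-N/6}$. If they do not, the learner outputs any policy.

### 2.1 Setting

The learner knows features $\phi:\mathcal X\to\mathbb R^d$ with $\|\phi(x)\|_2\le1$ and a number $B\ge1$. Define the convex and symmetric class
$$\mathcal C=\Big\{\langle\phi(\cdot),w\rangle:\ \|w\|_2\le B,\ \sup_x|\langle\phi(x),w\rangle|\le1\Big\}.$$

**Assumption 1 (Linear MDP).** $Pv\in\mathcal C$ for every $v:\mathcal S\to[-1,1]$.

The linear MDPs of [1, 3] satisfy this with $B=\sqrt d$, and their costs belong to $\mathcal C$. We use three facts.

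- The constant $1=P1$ lies in $\mathcal C$. So does $(1-\gamma)Q^\pi(\cdot;c)$, for every stationary $\pi$ and every $c\in\mathcal C$.
- Each map $x\mapsto p(x'|x)$ is linear in $\phi(x)$. Hence the distributions $p(\cdot|x)$ span a space of dimension at most $d$.
- $\mathcal C$ has a $1/n$-net $\mathcal N\subseteq\mathcal C$ in the supremum norm with $|\mathcal N|\le(1+2Bn)^d$.

## 3 Main Results and Techniques

Throughout, $C$ denotes an absolute constant that may change from line to line.

**Theorem 1.** *Let Assumption 1 hold and set $\iota=d\log(2BNH)+\log(2/\delta)$. Algorithm 1 does not interact with the MDP. With probability at least $1-\delta$, its output $\hat\pi$ satisfies, simultaneously for all $c\in\mathcal C$,*
$$V^{\hat\pi}(c)-V^{\pi_E}(c)\le C\left(\sqrt{\frac{\operatorname{gap}(\pi_E;c)\,H\iota}{N}}+\frac{H\iota}{N}\right).\tag{1}$$

**Theorem 2.** *Let $d\ge3$, $B=\sqrt d$, $N\ge1$ and $\Delta\in[0,H]$. For every learner, even one that knows $P$ and $\nu_0$, there are an expert and a two-action MDP satisfying Assumption 1 such that*
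$$\mathbb E\sup_{c\in\mathcal C:\ \operatorname{gap}(\pi_E;c)\le\Delta}\big[V^{\hat\pi}(c)-V^{\pi_E}(c)\big]\ \ge\ \frac1C\min\left\{H,\ \sqrt{\frac{\Delta Hd}{N}}+\frac{Hd}{N}\right\}.$$
*The same holds if the learner controls the $N$ trajectories and obtains one expert action at every state it visits.*

Theorem 1 with $\delta=1/N$ matches Theorem 2 up to logarithms. The minimax rate is therefore the same for every interaction budget, from zero to infinity.

**Remark 1 (Criterion).** We compare with the expert on the worst cost in the class, as in apprenticeship learning [9]. Definition 1 of [3] is weaker: it fixes the cost and averages over the data. Theorem 1 implies the same rate under that definition. Of the lower bound, only the term $Hd/N$ carries over. So for that definition we claim optimality only when $\Delta=O(\epsilon)$.

**Remark 2 (State distributions).** Let $\nu^\pi$ be the normalized state occupancy measure. The flow equation gives
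$$\langle\nu^{\hat\pi}-\nu^{\pi_E},v\rangle=\gamma\big(V^{\hat\pi}(Pv)-V^{\pi_E}(Pv)\big)/H.$$
Thus (1) implies $\|\nu^{\hat\pi}-\nu^{\pi_E}\|_1\le C\sqrt{\iota/N}$. In particular, $\hat\pi$ also matches the expert on every bounded nonlinear cost of the state.

### 3.1 Technique overview

**Second moments.** Suppose that, under the expert's occupancy measure,
$$\mathbb E(\pi f)^2\le\mathbb Ef^2+\eta\qquad\text{for all }f\in\mathcal C.\tag{2}$$
Take $q=Q^\pi/H$ and $v=\pi q$, so that $q=(1-\gamma)c+\gamma Pv$. The flow equation and Jensen's inequality give
$$(1-\gamma)\big(V^\pi(c)/H\big)^2+\gamma\,\mathbb E(Pv)^2\le\mathbb Ev^2,\qquad \mathbb Eq^2\le(1-\gamma)\,\mathbb Ec^2+\gamma\,\mathbb E(Pv)^2 .$$
The terms involving $P$ cancel, leaving $(V^\pi(c)/H)^2\le\mathbb Ec^2+H\eta$. Apply this to the cost $(1+\lambda c)/2$ and tune $\lambda$. The excess cost is then $O(H\sqrt{H\eta})$.

**A fast rate for (2).** Because the square is strongly convex, $n$ independent pairs give $\eta=\widetilde O(d/n)$, however complex the expert is.

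**Using every step.** One pair per trajectory would give only $n=N$, and we need $n\approx NH$. The steps of a trajectory are dependent, and the chain may need $H$ steps to mix. We show that the shuffled steps nevertheless behave like independent draws from a random distribution $\rho$. This $\rho$ differs from the expert's occupancy measure, but it satisfies enough of the flow equation for the cancellation above.

## 4 Warm up: Second Moments from Independent Samples

For a distribution $\alpha$ on $\mathcal A$, let $\phi(s,\alpha)=\sum_a\alpha(a)\phi(s,a)$. A matrix $\Lambda\succ0$ defines the policy
$$\pi_\Lambda(\cdot|s)\in\arg\min_\alpha\|\phi(s,\alpha)\|_{\Lambda^{-1}},$$
with ties broken by a fixed rule.

> **Algorithm 1: Second-moment imitation**
>
> 1. Shuffle $x_1,\dots,x_n$ uniformly to obtain $y_1,\dots,y_n$. Set $\Lambda_1=B^{-2}I$.
> 2. For $i=1,\dots,n$, let $\pi_i=\pi_{\Lambda_i}$ and $(s,a)=y_i$.
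>    - *Exceptional step.* If some action $b$ has $\|\phi(s,b)\|^2_{\Lambda_i^{-1}}>1/8$, take the first such $b$ and set $\Lambda_{i+1}=\Lambda_i+\phi(s,b)\phi(s,b)^\top$.
>    - *Regular step.* Otherwise, let $\varphi=\phi(s,a)$ and $\bar\varphi=\phi(s,\pi_i(\cdot|s))$, and set
>    $$\Lambda_{i+1}=\Lambda_i+\varphi\varphi^\top-\bar\varphi\bar\varphi^\top-\tfrac12(\varphi-\bar\varphi)(\varphi-\bar\varphi)^\top .$$
> 3. Output the stationary policy $\hat\pi(a|s)=\frac1n\sum_i\pi_i(a|s)$.

Each iteration solves one convex quadratic program in $|\mathcal A|$ variables. Drawing an action from $\hat\pi$ takes one more, with a fresh index $i$ at every step.

### 4.1 Analysis

For $f:\mathcal X\to[-1,1]$, let $z=f(s,a)-\pi f(s)$ and define
$$\ell_f(\pi;s,a)=\pi f(s)^2-f(s,a)^2+\tfrac12z^2=-2z\big(\pi f(s)+z/4\big).$$
The last factor is a convex combination of values of $f$. Therefore
$$|\ell_f|\le2|z|\le4.\tag{3}$$

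**Lemma 1.** *For every input sequence, all $\Lambda_i$ are positive definite, and every $f\in\mathcal C$ satisfies*
$$\sum_{i=1}^n\ell_f(\pi_i;y_i)\le R:=1+45\,d\log(1+nB^2).$$

For a distribution $\rho$ on $\mathcal X$, let
$$L_\rho(\pi,f)=\mathbb E_\rho\big[(\pi f)^2-f^2+\tfrac14(f-\pi f)^2\big].$$

**Lemma 2.** *If $y_1,\dots,y_n$ are independent with law $\rho$, then with probability at least $1-\delta$,*
$$n\sup_{f\in\mathcal C}L_\rho(\hat\pi,f)\le R+16\log(|\mathcal N|/\delta)+6.$$

Both pro ofs are in Appendix A. Note that Lemma 2 tolerates a failure probability of order $n^{-d}$ with no change in rate.

### 4.2 Extension to dependent samples

Let $\mathcal P$ be a set of distributions on a countable set, spanning a linear space $\mathcal E$ of dimension $k$. Let $x_1,\dots,x_n$ be any process in which the conditional law $p_t$ of $x_t$, given $x_1,\dots,x_{t-1}$, always belongs to $\mathcal P$.

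Let $\mathcal K$ be the cone of nonnegative measures in $\mathcal E$, and write $|\mu|$ for total mass. The set $\{\mu\in\mathcal K:|\mu|\le1\}$ is a convex body in $\mathcal E$. Independently of the process and of each other, draw

- standard exponential variables $e_1,\dots,e_n$;
- a measure $\mu_0\in\mathcal K$ with Lebesgue density $e^{-|\mu_0|}/Z$, where $Z$ normalizes.

By homogeneity of volume, $|\mu_0|$ has the Gamma law of shape $k$. Set
$$\mu=\mu_0+\sum_{t=1}^ne_tp_t,\qquad \rho=\mu/|\mu|.\tag{4}$$
These variables appear only in the analysis.

**Theorem 3 (de Finetti reduction).** *Let $y=(y_1,\dots,y_n)$ be a uniform shuffle of $x_1,\dots,x_n$. For every measurable set $\mathcal B$,*
$$\Pr[(\rho,y)\in\mathcal B]\le\binom{n+k-1}{n}\ \sup_{\rho'}\ \Pr_{y'\sim(\rho')^{\otimes n}}[(\rho',y')\in\mathcal B],$$
*where $\rho'$ ranges over the probability distributions in $\mathcal K$.*

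*Proof.* Fix a list $y$. For a permutation $\sigma$, let $p_t^\sigma$ be the conditional law after the history $y_{\sigma(1)},\dots,y_{\sigma(t-1)}$. On histories of probability zero, choose it arbitrarily in $\mathcal P$. For $\mu\in\mathcal K$, define
$$I(\mu;y)=\sum_\sigma\ \prod_{t=1}^np_t^\sigma(y_{\sigma(t)})\ \operatorname{vol}\Big\{e\in\mathbb R_+^n:\ \sum_te_tp_t^\sigma\le\mu\Big\}.$$

We claim that $I(\mu;y)\le\prod_i\mu(y_i)$, whatever rule selects the conditional laws. We use induction on $n$. For $n=0$, both sides equal 1.

The first law $p_1$ does not depend on $\sigma$. Let $r=\max\{e:ep_1\le\mu\}$. Fix $\sigma(1)=i$ and $e_1=e\in[0,r]$. The remaining sum and volume have the same form as $I$, with measure $\mu-ep_1$ and with $y_i$ deleted. The induction hypothesis gives
$$I(\mu;y)\le\int_0^r\sum_ip_1(y_i)\prod_{j\ne i}\big(\mu(y_j)-ep_1(y_j)\big)\,de=\prod_j\mu(y_j)-\prod_j\big(\mu(y_j)-rp_1(y_j)\big).$$
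The last product is nonnegative, which proves the claim.

Given the process and the $e_t$, the density of $\mu$ is
$$Z^{-1}\exp\Big(-|\mu|+\sum_te_t\Big)\,\mathbf 1\Big\{\sum_te_tp_t\le\mu\Big\}.$$
The factor $\exp(\sum_te_t)$ cancels the density of the $e_t$. Hence the joint density of $(\mu,y)$ is
$$\frac{e^{-|\mu|}}{Z\,n!}\,I(\mu;y)\ \le\ \frac{e^{-|\mu|}}{Z}\cdot\frac{|\mu|^n}{n!}\cdot\prod_i\rho(y_i).$$
Sum over the lists $y$ with $(\rho,y)\in\mathcal B$ and integrate over $\mu$. The resulting constant is $\mathbb E|\mu_0|^n/n!=\binom{n+k-1}{n}$. ∎

## 5 Imitation Learning in Infinite Horizon MDPs

Condition on $x_0$ and apply the construction (4) with $p_t=p(\cdot|x_{t-1})$. For a function $g$ of two consecutive pairs, define
$$\mathsf S[g]=\sum_{t=1}^ne_t\sum_{x'}p(x'|x_{t-1})\,g(x_{t-1},x'),\qquad T=\mathsf S[1]=\sum_te_t .$$
Inside $\mathsf S$, the symbol $f$ means $f(x')$ and $f^-$ means $f(x_{t-1})$. In particular, $\mathsf S[f]=\langle\mu-\mu_0,f\rangle$.

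**Lemma 3.** *Suppose $N\ge C\iota$ for a sufficiently large $C$. There is a number $D=O(\iota)$ such that, with probability at least $1-\delta/2$, we have $T\ge n/2$ and, for all $F\in2\mathcal C$,*
$$\mathsf S\big[(\hat\pi F)^2-F^2+\tfrac14(F-\hat\pi F)^2\big]\le D,\tag{5}$$
$$\mathsf S\big[F^2-(F^-)^2-\tfrac1{16}(F-F^-)^2\big]\le D.\tag{6}$$

Inequality (5) combines Lemma 2 with Theorem 3. Inequality (6) replaces the flow equation. It holds because $F(x_t)^2-F(x_{t-1})^2$ telescopes along the chain. The full proof is in Appendix A.

The rest of the argument is deterministic.

**Lemma 4.** *If (5) and (6) hold for all $F\in2\mathcal C$, then for every $c\in\mathcal C$ and $\lambda\in(0,1/2]$,*
$$\operatorname{gap}(\hat\pi;c)\le(1+8\lambda)\operatorname{gap}(\pi_E;c)+\frac{9H^2D}{\lambda T}.$$

*Proof.* Fix $c$. Let $q^\pi,v^\pi$ be the value functions divided by $2H$, and let $q^*,v^*$ be the optimal ones. Define
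$$A=q^*-v^*,\qquad U_\pi=q^\pi-q^*,\qquad W_\pi=v^\pi-v^*,\qquad g_\pi=\frac{\operatorname{gap}(\pi;c)}{2H^2}.$$
The first three functions take values in $[0,1]$. We have $q^\pi,q^*\in\frac12\mathcal C$, so $U_\pi\in\mathcal C$. All test functions below therefore belong to $2\mathcal C$.

The Bellman equations give $U_\pi=\gamma PW_\pi$. Hence
$$W_\pi=\pi U_\pi+\pi A,\qquad \bar PW_\pi=U_\pi+g_\pi.\tag{7}$$

*Step 1: the expert's advantages.* Take $F=1-\lambda U_{\pi_E}$. Since $2F^-(F-F^-)=F^2-(F^-)^2-(F-F^-)^2$, inequality (6) gives $2\mathsf S[F^-(F-F^-)]\le D$.

By (7), $F-F^-$ and $\lambda(A-g_{\pi_E})$ have the same conditional mean given the previous pair. So $2\lambda\mathsf S[F^-(A-g_{\pi_E})]\le D$. Using $1-\lambda\le F^-\le1$, we obtain
$$(1-\lambda)\,\mathsf S[A]\le Tg_{\pi_E}+\frac{D}{2\lambda}.\tag{8}$$

*Step 2: the learner's advantages.* Take $F=1+\lambda q^*$. Then $\hat\pi F-F=\lambda(\hat\pi A-A)$ and $\hat\pi F+F\in[2-\lambda,2+\lambda]$. Since $A\ge0$, inequality (5) gives
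$$(2-\lambda)\,\mathsf S[\hat\pi A]\le(2+\lambda)\,\mathsf S[A]+\frac D\lambda.\tag{9}$$

*Step 3: from advantages to value.* Write $U=U_{\hat\pi}$ and $W=W_{\hat\pi}$. Take $F=1+\lambda U$ and let $G=1+\lambda W$. Adding (5) and (6) gives
$$\mathsf S[(\hat\pi F)^2-(F^-)^2]+\tfrac{\lambda^2}4\mathsf S[(U-\hat\pi U)^2]-\tfrac{\lambda^2}{16}\mathsf S[(U-U^-)^2]\le2D.\tag{10}$$

By (7), $G-F^-$ has conditional mean $\lambda g_{\hat\pi}\ge0$. Since $F^-\ge1$,
$$\mathsf S[G^2-(F^-)^2]\ge2\lambda Tg_{\hat\pi}+\lambda^2\mathsf S[(W-U^-)^2].$$
Also $G-\hat\pi F=\lambda\hat\pi A$ and $G\le1+\lambda$, so
$$G^2-(\hat\pi F)^2\le2\lambda(1+\lambda)\hat\pi A-\lambda^2(\hat\pi A)^2.\tag{11}$$

Substituting these two bounds into (10) yields
$$2\lambda Tg_{\hat\pi}-2\lambda(1+\lambda)\mathsf S[\hat\pi A]+\lambda^2\mathsf S\Big[(W-U^-)^2+(\hat\pi A)^2+\tfrac14(U-\hat\pi U)^2-\tfrac1{16}(U-U^-)^2\Big]\le2D.$$
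We have $U-U^-=(W-U^-)-\hat\pi A+(U-\hat\pi U)$. The square of this sum is at most three times the sum of the three squares, so the last integrand is nonnegative. Therefore
$$Tg_{\hat\pi}\le(1+\lambda)\,\mathsf S[\hat\pi A]+\frac D\lambda.\tag{12}$$

Finally, $\frac{(1+\lambda)(2+\lambda)}{(1-\lambda)(2-\lambda)}\le1+8\lambda\le5$. Chaining (12), (9) and (8) gives
$$Tg_{\hat\pi}\le(1+8\lambda)Tg_{\pi_E}+\frac{9D}{2\lambda}.$$
Multiplying by $2H^2/T$ completes the proof. ∎

**Proof of Theorem 1.** If $N\le C\iota$, then (1) follows from $\operatorname{gap}\le2H$. Otherwise $n\ge NH/4$. With probability at least $1-\delta$, the demonstrations contain the required pairs and the event of Lemma 3 holds. Lemma 4 then gives, for all $c\in\mathcal C$ and $\lambda\in(0,1/2]$,
$$V^{\hat\pi}(c)-V^{\pi_E}(c)\le8\lambda\operatorname{gap}(\pi_E;c)+\frac{72HD}{\lambda N}.$$
Minimizing over $\lambda$ proves (1). ∎

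## 6 Beyond Known Linear Dynamics

Theorem 3 uses the rank of the dynamics but does not require knowing the features. Representation learning therefore has only an additive cost.

**Theorem 4.** *Suppose Assumption 1 holds with unknown features. Suppose the learner knows a finite class $\mathcal N$ of $[-1,1]$-valued functions that approximates every member of $\mathcal C$ within $1/n$ in the supremum norm. Then an offline algorithm satisfies (1), for all $c\in\mathcal C$ and with probability at least $1-\delta$, where*
$$\iota=d\log(2NH)+\log(2|\mathcal N|/\delta).$$

With a finite family $\Phi$ of candidate feature maps, this gives $\iota=\widetilde O(d+\log|\Phi|)$. The algorithm enumerates $\mathcal N$, so we make no efficiency claim for it.

We can also drop both the rank condition and the stationarity of the expert.

**Theorem 5.** *Let $P$ be arbitrary and fix an unknown cost $c$. Suppose that $1\in\mathcal C$ and that $(1-\gamma)Q^\pi(\cdot;c)\in\mathcal C$ for every stationary $\pi$. The expert may depend on the entire history of its current trajectory. Then a policy obtained offline from one concave maximization satisfies (1) for this $c$, with probability at least $1-\delta$, where*
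$$\iota=d^2\log(2dBNH)+\log(2/\delta).$$

## 7 Conclusions

In discounted linear MDPs, an offline learner can match an arbitrary expert on all bounded linear costs at the minimax rate available to a learner with the true model.

Three questions remain open here. We do not know whether the factor $d^2$ in Theorem 5 is necessary. We have not determined the rate under the averaged criterion of Remark 1 when the expert is far from optimal. Finally, interaction does help when the dynamics change at every stage, and our results do not give the tradeoff in that case.

## References

[1] C. Jin, Z. Yang, Z. Wang, M. Jordan. Provably efficient reinforcement learning with linear function approximation. COLT 2020.

[2] L. Viano, A. Kamoutsi, G. Neu, I. Krawczuk, V. Cevher. Proximal point imitation learning. NeurIPS 2022.

[3] L. Viano, S. Skoulakis, V. Cevher. Imitation learning in discounted linear MDPs without exploration assumptions. arXiv:2405.02181.

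[4] A. Moulin, G. Neu, L. Viano. Optimistically optimistic exploration for provably efficient infinite-horizon reinforcement and imitation learning. COLT 2025.

[5] A. Moulin, G. Neu, L. Viano. Inverse Q-learning done right: offline imitation learning in $Q^\pi$-realizable MDPs. NeurIPS 2025.

[6] D. Foster, A. Block, D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. NeurIPS 2024.

[7] L. Viano, A. Moulin, A. Huang, V. Cevher, P. Amortila, D. Foster. When does on-policy interaction help? Representational tradeoffs in value-based imitation learning. arXiv:2607.29617.

[8] N. Rajaraman, L. Yang, J. Jiao, K. Ramchandran. Toward the fundamental limits of imitation learning. NeurIPS 2020.

[9] P. Abbeel, A. Ng. Apprenticeship learning via inverse reinforcement learning. ICML 2004. See also G. Swamy, S. Choudhury, J. A. Bagnell, Z. S. Wu. Of moments and matching. ICML 2021.

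[10] D. Blackwell. An analog of the minimax theorem for vector payoffs. Pacific J. Math., 1956.

[11] N. Cesa-Bianchi, A. Conconi, C. Gentile. A second-order perceptron algorithm. SIAM J. Comput., 2005.

[12] S. Sakaue, T. Tsuchiya, H. Bao, T. Oki. Online inverse linear optimization: efficient logarithmic-regret algorithm, robustness to suboptimality, and lower bound. 2025.

[13] M. Christandl, R. König, R. Renner. Postselection technique for quantum channels with applications to quantum cryptography. Phys. Rev. Lett., 2009.

[14] T. Cover, E. Ordentlich. Universal portfolios with side information. IEEE Trans. Inf. Theory, 1996.

[15] Y. Han, J. Niles-Weed. Approximate independence of permutation mixtures. 2024.

## A Omitted Proofs

We use $e^x\le1+x+x^2$ for $|x|\le1$, and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$.

### A.1 Proof of Lemma 1

Consider a regular step with $\Lambda_i\succ0$. In this paragraph, vector norms and inner products are those of $\Lambda_i^{-1}$. Put $\zeta=\varphi-\bar\varphi$ and $\psi=\bar\varphi+\zeta/4$. The vectors $\varphi,\bar\varphi,\psi$ lie in the convex hull of the features at $s$, so each has norm at most $1/\sqrt8$. The vector $\bar\varphi$ has minimum norm in this hull, so $\langle\bar\varphi,\zeta\rangle\ge0$.

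The increment of $\Lambda_i$ is $\zeta\psi^\top+\psi\zeta^\top$. Let $E=\Lambda_i^{-1/2}(\zeta\psi^\top+\psi\zeta^\top)\Lambda_i^{-1/2}$. In the same norm,
$$\operatorname{tr}E=2\langle\bar\varphi,\zeta\rangle+\tfrac12\|\zeta\|^2\ge\tfrac12\|\zeta\|^2,\qquad \|E\|_F\le2\|\zeta\|\|\psi\|\le\frac{\|\zeta\|}{\sqrt2}\le\frac12 .$$
Thus $\Lambda_{i+1}\succ0$ and $\log\det(I+E)\ge\operatorname{tr}E-\|E\|_F^2\ge0$. Regular steps do not decrease the determinant.

An exceptional step multiplies the determinant by at least $9/8$. Every step increases the trace by at most 1. The number $m$ of exceptional steps therefore satisfies $m\log(9/8)\le d\log(1+nB^2/d)$, which gives $m\le9d\log(1+nB^2)$.

For $f=\langle\phi,w\rangle\in\mathcal C$ with $\|w\|_2\le B$,
$$0\le w^\top\Lambda_{n+1}w\le1+m-\sum_{i\text{ regular}}\ell_f(\pi_i;y_i).$$
By (3), the exceptional steps contribute loss at most $4m$. The total loss is at most $1+5m$. ∎

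### A.2 Proof of Lemma 2

Fix $f\in\mathcal N$ and write $\ell_i=\ell_f(\pi_i;y_i)$. Conditionally on the earlier samples, (3) gives
$$\mathbb Ee^{-\ell_i/16}\le1-\tfrac1{16}\mathbb E\ell_i+\tfrac1{64}\mathbb Ez^2=1-\tfrac1{16}L_\rho(\pi_i,f).$$
Hence $\exp\big(\frac1{16}\sum_i(L_\rho(\pi_i,f)-\ell_i)\big)$ has mean at most 1. Markov's inequality, a union bound and Lemma 1 give, with probability at least $1-\delta$,
$$\sum_iL_\rho(\pi_i,f)\le R+16\log(|\mathcal N|/\delta)\qquad\text{for all }f\in\mathcal N.$$
The claim follows because $L_\rho$ is convex in $\pi$ and 6-Lipschitz in $f$ for the supremum norm. ∎

### A.3 Proof of Lemma 3

Chernoff bounds for Gamma variables show that, with probability at least $1-\delta/6$,
$$|\mu_0|\le2d+2\log(12/\delta)\le n,\qquad n/2\le T\le2n.$$
Here we used $N\ge C\iota$. Both (5) and (6) are homogeneous of degree two in $F$, so it suffices to treat $f\in\mathcal C$.

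*Proof of (5).* Apply Lemma 2 with failure probability $\delta/(6(n+1)^d)$. The binomial factor in Theorem 3 is at most $(n+1)^d$. So, with probability at least $1-\delta/6$, the random distribution $\rho$ in (4) satisfies
$$n\sup_{f\in\mathcal C}L_\rho(\hat\pi,f)\le C\iota .$$
Multiply by $|\mu|/n\le3$. The integrand defining $L_\rho$ is at least $-1$, so removing $\mu_0$ from $\mu$ costs at most $|\mu_0|=O(\iota)$.

*Proof of (6).* Fix $f\in\mathcal N$. Let $\mathbb E_{t-1}$ condition on $x_0,\dots,x_{t-1}$ and $e_1,\dots,e_{t-1}$. Put
$$Y_t=f(x_t)^2-f(x_{t-1})^2,\qquad \sigma_t^2=\mathbb E_{t-1}\big(f(x_t)-f(x_{t-1})\big)^2,\qquad b_t=\mathbb E_{t-1}Y_t-\frac{\sigma_t^2}{16}.$$
The left side of (6) is $\sum_te_tb_t$. We have $\mathbb E_{t-1}Y_t^2\le4\sigma_t^2$ and $\sigma_t\le2$. It follows that $b_t^2\le5\sigma_t^2$. Also $|b_t|\le5/4$.

Let $\eta=1/144$. The variables $e_t$ and $x_t$ are conditionally independent, so
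$$\mathbb E_{t-1}e^{\eta(e_tb_t-Y_t)}=\frac{\mathbb E_{t-1}e^{-\eta Y_t}}{1-\eta b_t}\le\exp\Big(-\frac{\eta\sigma_t^2}{16}+9\eta^2\sigma_t^2\Big)=1.$$
The sum $\sum_tY_t$ telescopes and is at most 1. Hence, with probability at least $1-\delta/6$, all $f\in\mathcal N$ satisfy
$$\sum_te_tb_t\le1+144\log(6|\mathcal N|/\delta).$$
Each $b_t$ is 5-Lipschitz in $f$, so passing from $\mathcal N$ to $\mathcal C$ costs at most $5T/n\le10$. ∎

### A.4 Proof of Theorem 2

We use Assouad's method, together with the rare-state construction of [8].

Let $m=\lfloor(d-1)/2\rfloor$. The initial state equals each $i\in[m]$ with probability $\kappa/m$. Otherwise it is an absorbing null state. Action $a\in\{-1,1\}$ takes $i$ to an absorbing state $(i,a)$.

Assign a separate coordinate vector to each pair $(i,a)$. Use it as the feature of that pair and of both actions in the absorbing state it leads to. The null state uses one further coordinate. Assumption 1 holds with $B=\sqrt d$.

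Draw $\sigma$ uniformly from $\{-1,1\}^m$. At $i$, the expert plays $1$ with probability $r_i^E=(1+\beta\sigma_i)/2$. Elsewhere it always plays $1$. The MDP does not depend on $\sigma$, and each trajectory reveals at most one informative action. Let $r_i$ be the probability that the output policy plays $1$ at $i$.

*Case $\Delta/H\ge m/N$.* Set $\kappa=\Delta/H$ and $\beta=\sqrt{m/(6N\kappa)}<1/2$. For each $i$, give cost 1 to the coordinate of the action that the learner overweights. Give cost 0 to all other coordinates. The expert's gap is at most $H\kappa=\Delta$, and the learner's excess cost is
$$\frac{H\kappa}m\sum_i|r_i-r_i^E| .$$
Flipping $\sigma_i$ changes the law of the data by relative entropy at most $3\beta^2N\kappa/m=1/2$. By Pinsker's inequality, the total variation is at most $1/2$. Thus $\mathbb E|r_i-r_i^E|\ge\beta/4$.

The expected excess is at least $\frac14\sqrt{\Delta Hm/(6N)}$. In this case $Hm/N\le\sqrt{\Delta Hm/N}$.

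*Case $\Delta/H<m/N$.* Set $\kappa=\min\{1,m/(2N)\}$ and $\beta=1$. Give cost 1 to the coordinates $(i,-\sigma_i)$ and 0 to the others, so the expert is optimal. State $i$ is unseen with probability at least $1-N\kappa/m\ge1/2$. When it is unseen, the learner errs there with probability $1/2$.

The expected excess is at least $H\kappa/4$. In this case $\sqrt{\Delta Hm/N}\le Hm/N$.

In both cases some $\sigma$ attains the average, and $m\ge d/4$. ∎

### A.5 Proof of Theorem 4

Only Lemma 1 needs replacing. After shuffling, maintain weights $\omega_i(f)\propto\exp\big(\frac18\sum_{j<i}\ell_f(\pi_j;y_j)\big)$ on $\mathcal N$. At each state $s$, let $\pi_i$ minimize $\mathbb E_{f\sim\omega_i}[\pi f(s)^2]$. Output the average of the $\pi_i$ as before.

For every $(s,a)$, first-order optimality gives $\mathbb E_{\omega_i}[z\,\pi_if(s)]\ge0$. Hence $\mathbb E_{\omega_i}\ell_f\le-\frac12\mathbb E_{\omega_i}z^2$. By (3),
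$$\mathbb E_{\omega_i}e^{\ell_f/8}\le1-\tfrac1{16}\mathbb E_{\omega_i}z^2+\tfrac1{16}\mathbb E_{\omega_i}z^2=1 .$$
The total unnormalized weight never increases. Therefore $\sum_i\ell_f(\pi_i;y_i)\le8\log|\mathcal N|$ for all $f\in\mathcal N$.

The proof of Lemma 2 invokes Lemma 1 only on $\mathcal N$. Lemmas 2–4 and the proof of Theorem 1 now apply with $R=8\log|\mathcal N|$. ∎

### A.6 Proof of Theorem 5

As before, we may assume that $N\ge C\iota$ and that the required pairs are available.

**The policy.** Over $\Gamma\succ0$, maximize the concave function
$$\log\det\Gamma-B^{-2}\operatorname{tr}\Gamma+\sum_{t=1}^n\Big(\min_\alpha\|\phi(s_t,\alpha)\|_\Gamma^2-\|\phi(x_t)\|_\Gamma^2\Big).$$
The sum is nonpositive, so a maximizer exists. Each inner minimum has a unique minimizing vector $\bar\varphi_t$. By Danskin's theorem, the maximizer satisfies
$$\Gamma^{-1}=B^{-2}I+\sum_t\big(\phi(x_t)\phi(x_t)^\top-\bar\varphi_t\bar\varphi_t^\top\big).\tag{13}$$
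This gives $\Gamma\succeq I/(n+1)$. Taking the trace of (13) against $\Gamma$ gives $\operatorname{tr}\Gamma\le dB^2$.

Let $\eta=1/(2B^2n^2(n+1))$. Round the entries of $\Gamma$ to multiples of $\eta/d$. The result is a matrix $\Gamma'\succ0$ with $\|\Gamma'-\Gamma\|_{\rm op}\le\eta$. Output $\hat\pi=\pi_{(\Gamma')^{-1}}$. This policy lies in a fixed class of log-cardinality $O(\iota)$.

Let $\bar\varphi_t'$ be the minimizer for $\Gamma'$. The projection inequality gives
$$\|\bar\varphi_t'-\bar\varphi_t\|_\Gamma^2\le\|\bar\varphi_t'\|_\Gamma^2-\|\bar\varphi_t\|_\Gamma^2\le2\eta,$$
so $\|\bar\varphi_t'-\bar\varphi_t\|_2\le1/(Bn)$. Since the matrix in (13) is positive definite,
$$\sum_t\hat\pi F(s_t)^2\le\sum_tF(x_t)^2+12\qquad\text{for all }F\in2\mathcal C.\tag{14}$$

**A martingale inequality.** Let $\alpha_t$ be predictable and $\beta_t$ adapted, both with values in $[0,3/2]$. Then $|\beta_t^2-\alpha_t^2|\le3|\beta_t-\alpha_t|$, so
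$$\mathbb E_{t-1}e^{-(\beta_t^2-\alpha_t^2)/9}\le1-\tfrac29\alpha_t\,\mathbb E_{t-1}[\beta_t-\alpha_t].$$
Hence, with probability at least $1-\delta'$,
$$2\sum_t\alpha_t\,\mathbb E_{t-1}[\beta_t-\alpha_t]\le\sum_t(\beta_t^2-\alpha_t^2)+9\log(1/\delta').\tag{15}$$

**Conclusion.** Fix $\lambda\in(0,1/2]$ and use the notation of Lemma 4. We prove versions of (12), (9) and (8) for sums along the data.

First, for each policy $\pi$ in the fixed class, apply (15) with $\alpha_t=1+\lambda U_\pi(x_{t-1})$ and $\beta_t=1+\lambda W_\pi(s_t)$. By (7), the left side is at least $2\lambda ng_\pi$. Take a union bound over the class. For $\hat\pi$, apply (11) and (14) and telescope. This gives
$$ng_{\hat\pi}\le(1+\lambda)\sum_t\hat\pi A(s_t)+C\iota/\lambda .$$

Second, apply (14) with $F=1+\lambda q^*$. As in (9),
$$(2-\lambda)\sum_t\hat\pi A(s_t)\le(2+\lambda)\sum_tA(x_t)+12/\lambda .$$

Third, let $M_t$ be the expected sum of $A$ over the remaining steps of the current trajectory, given the history through $x_t$. The performance difference identity holds for history-dependent policies. It gives
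$$0\le M_t\le A(x_t)+M_t\le1,\qquad \mathbb E_{t-1}[A(x_t)+M_t]=M_{t-1}+g_{\pi_E}.$$
Apply (15) with $\alpha_t=1-\lambda M_{t-1}$ and $\beta_t=1-\lambda(A(x_t)+M_t)$. Its left side is at least $-2\lambda ng_{\pi_E}$. Moreover, $\alpha_{t+1}^2-\beta_t^2\ge2\lambda(1-\lambda)A(x_t)$. Telescoping yields
$$(1-\lambda)\sum_tA(x_t)\le ng_{\pi_E}+C\iota/\lambda .$$

Chaining the three inequalities gives
$$\operatorname{gap}(\hat\pi;c)\le(1+8\lambda)\operatorname{gap}(\pi_E;c)+\frac{CH\iota}{\lambda N}.$$
The best $\lambda$ does not depend on the data, so we may fix it in advance. This proves (1). ∎
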